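\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Randomized Cooperative Access in Cognitive Radio Networks:
A Short Proof of the Delay Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ashour, El-Sherif, ElBatt and Mohamed found the average packet delays in a
cognitive radio system whose secondary user chooses at random between sending
its own packets and relaying those of the primary user. Their model has
Bernoulli arrivals, independent link outages and perfect sensing, and their
proof rests on two bivariate generating functions. We prove the same formulas,
throughout the stable throughput region, by expanding a square. Three weighted
sums of queue lengths have constant drift whenever they are positive. In steady
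state, squaring these sums gives the three average queue lengths one after
another. The same drift yields the stability conditions and the finiteness of
all moments. Only textbook facts about countable Markov chains are quoted.
\end{abstract}

\section{Introduction}

In a cognitive radio network, a secondary user (SU) transmits in the slots that
a primary user (PU) leaves idle. An SU that also relays the PU's failed packets
creates more idle slots, but must divide them between two kinds of traffic.
Rong and Ephremides \cite{Rong} computed the delays when relayed packets have
strict priority. Ashour \emph{et al.}\ \cite{Ashour} let the SU pick its own
queue with probability (w.p.) $a$ and the relay queue otherwise. Their main
result \cite[Theorem~5]{Ashour} gives the average delay of each user in closed
form. It was extended to probabilistic admission at the relay in
\cite{AshourJ}, and used for optimization under delay constraints in
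\cite{Elmahdy}.

The closest work is \cite{Ashour,AshourJ}, which contains the only derivation
of these formulas that we know of. Following Sidi and Segall \cite{Sidi}, it
writes the joint generating function of two queues in terms of an unknown
boundary function. It then differentiates in two directions, resolves the
indeterminate limits, and eliminates the boundary term with the help of the
Pollaczek--Khinchine formula. A second generating function is needed for the
relay queue. Another possible route is the theory of priority queues, where the
mean work of a class is found as a difference of two mean workloads; see
\cite{Kleinrock} for the underlying conservation law and \cite{Takine} for a
recent discrete-time treatment. That route starts from a separately derived
formula for the mean workload. Also, the classes in \cite{Takine} have
independent arrival streams, whereas the relay queue is fed by the PU's
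departures.

We keep the workload idea but apply it directly to the queue lengths, over a
single slot. The tools are classical. Squaring a queue recursion in steady state
goes back at least to Kingman \cite{Kingman}. Quadratic functions of several
queue lengths were used for multiclass networks by Bertsimas, Paschalidis and
Tsitsiklis \cite{BPT} and by Kumar and Kumar \cite{Kumar}. Our moment bound is
an easy case of Hajek's argument \cite{Hajek}, which Eryilmaz and Srikant
\cite{Eryilmaz} also combine with squaring. What we add is their application to
the model of \cite{Ashour}, with three outcomes.
\begin{enumerate}
\item For a stable system, one identity, \eqref{eq:square} below, gives all
three average queue lengths. There is no boundary function to eliminate, and
one calculation covers both queues of the SU.
\item The proof quotes no result of queueing theory. It includes the stability
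region, and the finiteness and convergence of the moments.
\item The formulas come out in a form that shows the monotonicity of the delays
in $a$ without differentiation.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:stable} computes
the drift and settles stability, and Section~\ref{sec:delay} proves the delay
formulas. An arithmetic check follows in Section~\ref{sec:num}, and
Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

The model is that of \cite{Ashour}. A PU and an SU with infinite buffers send
packets to one destination in slotted time, and the SU senses the PU perfectly.
Their external arrivals are Bernoulli with rates
$\lambda_p,\lambda_s\in(0,1)$. The PU--destination, PU--SU and SU--destination
links succeed w.p.\ $f_{pd}$, $f_{ps}$ and $f_{sd}$. External arrivals, link
outcomes and the SU's choices are mutually independent and i.i.d.\ over slots.

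\subsection{Queueing Model}

The PU's packets wait in $Q_p$, relayed packets in $Q_{sp}$, and the SU's own
packets in $Q_s$. The lengths at the start of slot $t$ obey
\begin{equation}\label{eq:evol}
Q_k^{t+1}=Q_k^t-Y_k^t+X_k^t,\qquad k\in\{p,sp,s\}.
\end{equation}
Here $X_k^t,Y_k^t\in\{0,1\}$ count arrivals and \emph{actual} departures, so
$Y_k^t=0$ when $Q_k^t=0$. The initial state is fixed but arbitrary. We drop $t$
when considering one slot, and write $\Delta Z=Z^{t+1}-Z^t$.

The delay of a packet is the number of slots at whose start it is in the
system. The average delays $D_p$ and $D_s$ are the long-run averages over the
packets of the PU and of the SU.

\subsection{Cooperation Strategy}

\begin{enumerate}
\item If $Q_p>0$, the PU transmits. The packet leaves the system if the
destination decodes it, moves to $Q_{sp}$ if only the SU decodes it, and
otherwise stays in $Q_p$.
\item If $Q_p=0$, the SU selects $Q_s$ w.p.\ $a$ and $Q_{sp}$ w.p.\ $1-a$. The
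selected queue, if nonempty, sends a packet, which leaves if the destination
decodes it.
\end{enumerate}
We abbreviate
\begin{gather*}
r=f_{ps}(1-f_{pd}),\qquad \mu=f_{pd}+r,\\
\sigma=af_{sd},\qquad \theta=(1-a)f_{sd},\qquad \alpha=\theta+r,
\end{gather*}
and assume $\mu,\sigma,\theta>0$, so that every queue can be served. The vector
$Q=(Q_p,Q_{sp},Q_s)$ is a Markov chain, and the two rules give
\begin{equation}\label{eq:rates}
\begin{aligned}
\E[Y_p\mid Q]&=\mu\,\ind[Q_p>0],\\
\E[X_{sp}\mid Q]&=r\,\ind[Q_p>0],\\
\E[Y_s\mid Q]&=\sigma\,\ind[Q_p=0,\ Q_s>0],\\
\E[Y_{sp}\mid Q]&=\theta\,\ind[Q_p=0,\ Q_{sp}>0].
\end{aligned}
\end{equation}

\section{Stable Throughput Region}\label{sec:stable}

Define three weighted sums and three constants:
\begin{equation}\label{eq:W}
\begin{aligned}
W_p&=Q_p, & \delta_p&=\mu-\lambda_p,\\
W_s&=\sigma Q_p+\mu Q_s, & \delta_s&=\sigma\delta_p-\mu\lambda_s,\\
W_{sp}&=\alpha Q_p+\mu Q_{sp},\quad & \delta_{sp}&=\alpha\delta_p-\mu r.
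\end{aligned}
\end{equation}
Note that $\delta_{sp}=\mu\theta-\alpha\lambda_p$. The weights are chosen so
that the drift of a sum does not depend on which of its queues is being served.
Indeed, \eqref{eq:rates} gives these values of $\E[\Delta W_k\mid Q]$:
\[
\begin{array}{c|cc}
 & Q_p>0 & Q_p=0,\ Q_k>0\\ \hline
k=s & \sigma(\lambda_p-\mu)+\mu\lambda_s
    & \sigma\lambda_p+\mu(\lambda_s-\sigma)\\
k=sp & \alpha(\lambda_p-\mu)+\mu r & \alpha\lambda_p-\mu\theta
\end{array}
\]
Both entries of row $k$ equal $-\delta_k$. When $W_k=0$, the service term is
absent. Hence, for each $k\in\{p,s,sp\}$,
\begin{equation}\label{eq:drift}
\E[\Delta W_k\mid Q]=-\delta_k+c_k\ind[W_k=0],
\end{equation}
where $c_p=\mu$, $c_s=\mu\sigma$ and $c_{sp}=\mu\theta$.

Call the system \emph{stable} if $Q$ has a stationary distribution. We use the
following textbook facts about an irreducible aperiodic chain on a countable
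set \cite[Chs.~3--4]{Bremaud}. Either the probability of each state tends to
zero, or the chain converges in law to a unique stationary distribution $\pi$,
which is positive everywhere. In the second case, the time average of any
$\pi$-integrable function converges almost surely (a.s.) to its $\pi$-mean.

The region below is the one stated in \cite[Theorem~1]{Ashour}.

\begin{theorem}\label{thm:stable}
The system is stable if and only if $\delta_s>0$ and $\delta_{sp}>0$, that is,
\begin{equation}\label{eq:region}
\lambda_s<\sigma\Big(1-\frac{\lambda_p}{\mu}\Big)
\quad\text{and}\quad
\lambda_p<\frac{\theta\mu}{\theta+r}.
\end{equation}
In that case the stationary distribution $\pi$ is unique and has finite moments
of all orders, and the law and moments of $Q^t$ converge to those of $\pi$.
\end{theorem}

\begin{proof}
The empty state $0$ is accessible from every state, through a run of successful
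transmissions with no external arrivals. It also has a self-loop.

Assume \eqref{eq:region}, fix $k\in\{s,sp\}$ and put $\eta=\delta_k/18$. We
have $|\Delta W_k|\le3$, $\delta_k\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. So
when $W_k>0$, \eqref{eq:drift} gives
\[
\E[e^{\eta\Delta W_k}\mid Q]\le1-\eta\delta_k+9\eta^2=:q<1.
\]
Adding the contribution of $W_k=0$, we get
\[
\E e^{\eta W_k^{t+1}}\le q\,\E e^{\eta W_k^t}+2.
\]
Thus $\E e^{\eta W_k^t}$ is bounded in $t$, and so is every moment of $Q^t$. By
Fatou's lemma, the chain a.s.\ visits some state infinitely often, and
therefore reaches $0$. From then on it stays in the class of $0$, which is
irreducible and aperiodic. The moment bounds exclude the first alternative
above, and they make all powers of the queue lengths uniformly integrable. This
proves stability and the remaining assertions.

Conversely, start the chain from a stationary distribution $\pi$.
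Accessibility gives $\pi(0)>0$. The variables $(W_k^t-W_k^0)/t$ have mean
$\E\Delta W_k$, are bounded by $3$, and tend to $0$ in probability. So
$\E\Delta W_k=0$, and \eqref{eq:drift} yields $\delta_k=c_k\,\pi(W_k=0)>0$.
\end{proof}

\section{Average Delay Characterization}\label{sec:delay}

For a stable system, let $N_k=\lim_{t\to\infty}\E Q_k^t$, which is the
stationary mean of $Q_k$. The next statement is \cite[Theorem~5]{Ashour},
written with the abbreviations of Section~\ref{sec:model}.

\begin{theorem}\label{thm:delay}
If the system is stable, then a.s.
\begin{equation}\label{eq:D}
D_p=\frac{N_p+N_{sp}}{\lambda_p},\qquad D_s=\frac{N_s}{\lambda_s},
\end{equation}
and the average queue lengths are
\begin{align}
N_p&=\frac{\lambda_p(1-\lambda_p)}{\mu-\lambda_p},\label{eq:Np}\\
N_{sp}&=\frac{m\lambda_p^2+n\lambda_p}
             {\alpha\lambda_p^2+\beta\lambda_p+\gamma},\label{eq:Nsp}\\
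N_s&=\frac{\lambda_p\lambda_sA+(\lambda_s^2-\lambda_s)B(B+\lambda_p)}{BC},
\label{eq:Ns}
\end{align}
where
\begin{gather*}
m=r\Big[\frac{\theta-f_{pd}}{\mu}-\theta-r\Big],\qquad n=r\mu,\\
\beta=-\mu(2\theta+r),\qquad \gamma=\theta\mu^2,\qquad A=\sigma(\mu-1),\\
B=\mu-\lambda_p,\qquad C=(\lambda_s-\sigma)\mu+\sigma\lambda_p.
\end{gather*}
\end{theorem}

\begin{proof}
Consider one slot of the stationary chain. By Theorem~\ref{thm:stable},
$\E W_k^2$ is finite, so
\[
0=\E[(W_k+\Delta W_k)^2-W_k^2]=\E[2W_k\Delta W_k+(\Delta W_k)^2].
\]
The indicator in \eqref{eq:drift} disappears on multiplication by $W_k$.
Therefore
\begin{equation}\label{eq:square}
\boxed{\ \delta_k\,\E W_k=\tfrac12\,\E(\Delta W_k)^2.\ }
\end{equation}

\emph{The right-hand side.} Stationarity gives $\E Y_k=\E X_k$. In particular
$\E Y_p=\lambda_p$, so $\E X_{sp}=r\lambda_p/\mu$ by \eqref{eq:rates}. Since
$X_k$ and $Y_k$ are binary,
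\[
v_k:=\tfrac12\E(\Delta Q_k)^2=\E X_k-\E[X_kY_k].
\]
For $k\in\{s,sp\}$, the arrival $X_p$ is independent of the mean-zero variable
$\Delta Q_k$, and $Y_pY_k=0$. Hence
\[
u_k:=-\E[\Delta Q_p\,\Delta Q_k]=\E[Y_pX_k].
\]
External arrivals are independent of the departures in the same slot, while
$X_{sp}=1$ forces $Y_p=1$ and $Y_{sp}=0$. It follows that
\begin{equation}\label{eq:uv}
\begin{gathered}
v_p=\lambda_p(1-\lambda_p),\qquad v_s=\lambda_s(1-\lambda_s),\\
u_s=\lambda_p\lambda_s,\qquad u_{sp}=v_{sp}=r\lambda_p/\mu.
\end{gathered}
\end{equation}

\emph{The queue lengths.} For $k=p$, \eqref{eq:square} reads $\delta_pN_p=v_p$,
which is \eqref{eq:Np}. For the other two queues, write $W_k=wQ_p+\mu Q_k$ and
$\delta_k=w\delta_p-\mu b$, where $(w,b)=(\sigma,\lambda_s)$ for $k=s$ and
$(w,b)=(\alpha,r)$ for $k=sp$. Then \eqref{eq:square} reads
\[
w^2\delta_pN_p-w\mu bN_p+\mu\delta_kN_k=w^2v_p-w\mu u_k+\mu^2v_k.
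\]
The first terms on the two sides cancel, leaving
$\delta_kN_k=w(bN_p-u_k)+\mu v_k$. By \eqref{eq:uv},
\begin{align}
N_s&=\frac{\lambda_s}{\delta_s}
 \big[\sigma(N_p-\lambda_p)+\mu(1-\lambda_s)\big],\label{eq:Ns2}\\
N_{sp}&=\frac{r}{\delta_{sp}}
 \big[\alpha(N_p-\lambda_p/\mu)+\lambda_p\big].\label{eq:Nsp2}
\end{align}

\emph{Conversion to the stated form.} From \eqref{eq:Np},
\begin{equation}\label{eq:diff}
N_p-\lambda_p=\frac{\lambda_p(1-\mu)}{B},\quad
N_p-\frac{\lambda_p}{\mu}=\frac{\lambda_p^2(1-\mu)}{\mu B}.
\end{equation}
Since $\delta_s=-C$ and $\mu=B+\lambda_p$, the first identity turns
\eqref{eq:Ns2} into \eqref{eq:Ns}. The second turns \eqref{eq:Nsp2} into
\[
N_{sp}=\frac{r\big[\frac{\alpha-\mu}{\mu}-\alpha\big]\lambda_p^2+r\mu\lambda_p}
            {(\mu-\lambda_p)(\mu\theta-\alpha\lambda_p)},
\]
which is \eqref{eq:Nsp} because $\alpha=\theta+r$ and
$\alpha-\mu=\theta-f_{pd}$.

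\emph{The delays.} Equation \eqref{eq:D} is Little's law, and the usual
counting argument applies. Let $T_j$ be the $j$th time at which $Q=0$.
Convergence of time averages gives $T_j\sim j/\pi(0)$ a.s. The SU packets that
entered before $T_j$ have all left by then, so their total delay is
$\sum_{t<T_j}Q_s^t\sim N_sT_j$. Their number is asymptotic to $\lambda_sT_j$.
Both totals are nondecreasing and $T_{j+1}/T_j\to1$, so $D_s=N_s/\lambda_s$.
Counting $Q_p^t+Q_{sp}^t$ instead of $Q_s^t$ gives $D_p$.
\end{proof}

Admitting an overheard packet to the relay only w.p.\ $p_a$ amounts to
replacing $f_{ps}$ by $p_af_{ps}$. The proof therefore covers
\cite[Theorem~5]{AshourJ} as well. It also gives the delay tradeoff of
\cite[Proposition~6]{Ashour}.

\begin{proposition}
Fix the arrival rates and link probabilities. Over the values of $a$ for which
the system is stable, $D_s$ is strictly decreasing in $a$. If $r>0$, then $D_p$
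is strictly increasing in $a$.
\end{proposition}

\begin{proof}
Rewrite \eqref{eq:Ns2} and \eqref{eq:Nsp2} as
\begin{align*}
N_s&=\lambda_s\,\frac{(N_p-\lambda_p)+\mu(1-\lambda_s)/\sigma}
                    {\delta_p-\mu\lambda_s/\sigma},\\
N_{sp}&=r\,\frac{(N_p-\lambda_p/\mu)+\lambda_p/\alpha}{\delta_p-\mu r/\alpha}.
\end{align*}
The numerators are positive by \eqref{eq:diff}, and the denominators by
stability. The fractions thus decrease strictly in $\sigma$ and in $\alpha$,
respectively. Raising $a$ raises $\sigma$, lowers $\alpha$, and leaves $N_p$
and the other quantities unchanged.
\end{proof}

\section{Numerical Results}\label{sec:num}

As an arithmetic check, take the link probabilities used in \cite{Ashour},
namely $f_{pd}=0.3$, $f_{ps}=0.4$ and $f_{sd}=0.8$, with
$\lambda_p=\lambda_s=0.2$ and $a=0.5$. Then $\delta_p=0.38$, $\delta_s=0.036$
and $\delta_{sp}=0.096$, so the system is stable and $N_p=8/19$. Both
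\eqref{eq:Ns} and \eqref{eq:Ns2} evaluate to $N_s\approx3.0690$, and both
\eqref{eq:Nsp} and \eqref{eq:Nsp2} to $N_{sp}\approx0.7345$. The delays are
$D_p\approx5.778$ and $D_s\approx15.345$ slots.

\section{Conclusion}\label{sec:conc}

The randomized policy of \cite{Ashour} can waste a slot while packets are
waiting. Even so, each queue of the SU, taken together with the PU's queue, has
a weighted length whose drift is constant until both are empty. This one
property determines the stable throughput region and, through
\eqref{eq:square}, the average delays of both users at every point of it.

\end{document}
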